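# OSCILLATION AND THE DIMENSION OF THE MAXIMUM LIKELIHOOD ESTIMATE FOR INFINITE-DIMENSIONAL LOCATION

Claude

*Autonomous unpublished manuscript*

In the articles [1]–[3] Tsirel'son studied the maximum likelihood estimate (MLE) for the mean of a Gaussian measure, the mean being known to lie in a set $V$. For convex $V\subset\mathbb R^n$ he found an identity connecting the differential of the MLE with the thicknesses of $V$ [3, Lemma 1]. To infinite dimension he carried over only its consequences in the form of inequalities. We ask what happens in this passage to the identity itself, and to the dimension of the face containing the MLE.

We answer for all convex GB-compact sets; unbounded sets are not considered. Part of the dimension escapes to infinity. This part has a Poisson law, whose mean is half the Itô–Nisio oscillation at the MLE divided by the noise level. The same number is the amount by which the log-likelihood at the MLE falls short of its supremum. It also turns out that the face containing the MLE can be infinite-dimensional almost surely. Thus the bound on its dimension obtained in [3] needs an extra hypothesis, and we prove a version valid for every convex GB-compact set. Finally, we describe the limits that arise when $V$ is approximated, not necessarily from within, by finite-dimensional convex sets of bounded mean width.

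Our notation is close to that of [3]. Let $\gamma$ be the standard Gaussian measure on $E=\mathbb R^\infty$. Let $E_0=\ell^2$, with basis $e_i$ and closed balls $B(\eta,r)$. We write $P_n$ for the projector onto the first $n$ coordinates, $Q_n=I-P_n$, and $\langle\eta,x\rangle=\lim_n\langle P_n\eta,x\rangle$ whenever the limit exists. The observation $\xi$ has the law $\gamma_{\theta,\sigma}$ of $\theta+\sigma x$ with $x\sim\gamma$. For $S\subset E_0$ put
$$\mathcal M_1(S)=\sup_{F\subset S\ \text{finite}}\int\max_{\eta\in F}\langle\eta,x\rangle\,\gamma(dx);$$
$S$ is a GB-set if this is finite. The thickness $\mathcal M_k$ of a convex set is $k!(2\pi)^{-k/2}$ times its $k$th intrinsic volume; in infinite dimension one takes the supremum over finite-dimensional convex subsets. One has $\mathcal M_k\le\mathcal M_1^k$ [3, formula (1)].

Let $V$ be a convex GB-compact set, and let $V'$ be a countable dense subset closed under taking midpoints. Put
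$$\varphi(x)=\sup_{\eta\in V'}\Big(\langle\eta,x\rangle-\tfrac12\|\eta\|^2\Big),\qquad \gamma_V=e^{\varphi}\gamma,\qquad \varphi_\delta(x)=\int\varphi(x+\delta y)\,\gamma(dy).$$
The expression under the supremum is $\sigma^2$ times the log-likelihood. By the parallelogram law all maximizing sequences converge to one point $\hat\theta(x)\in V$, the MLE. Up to null sets, nothing depends on $V'$. The face dimension $K(\eta)$ is the supremum of the dimensions of finite-dimensional subspaces $H$ such that $V$ contains a neighborhood of $\eta$ in $\eta+H$.

For finite-dimensional convex compact sets $V_m\subset E_0$ we denote the corresponding objects by $\varphi_m$ and $\hat\theta_m$, and the differential of $\hat\theta_m$, which exists a.e., by $A_m$. If $V_m$ is a polytope, then $A_m$ is a.e. an orthogonal projector. Its rank $K_m$ is the dimension of the face of $V_m$ containing $\hat\theta_m$ in its relative interior, and by [3, Lemma 1 and Remark 2]

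$$(1)\qquad \int\det(I+zA_m)\,e^{\varphi_m}\,d\gamma=\sum_k\frac1{k!}\mathcal M_k(V_m)(1+z)^k .$$

The main role will be played by the function

$$(2)\qquad \alpha(\eta)=\lim_{r\to0+}\mathcal M_1(V\cap B(\eta,r)),\qquad\eta\in V .$$

It is half the Itô–Nisio oscillation [4] of the process $\langle\eta,x\rangle$ on $V$. It vanishes identically exactly when this process has continuous paths, that is, when $V\in GC$.

**THEOREM 1.** *Let $V$ be a convex GB-compact set, $\theta\in E_0$ and $\sigma>0$. For $\gamma_{\theta,\sigma}$-almost all $x$, the matrix $(\partial\langle\hat\theta,e_i\rangle/\partial x_j)$ defines a nuclear self-adjoint operator $A(x)$ with eigenvalues $\lambda_i(x)\in[0,1]$. Moreover:*

(a) *For $\gamma_{\theta,\sigma}$-almost all $x$ the series $\langle\hat\theta(x),x\rangle$ converges, and*
$$(3)\qquad \varphi(x)=\langle\hat\theta(x),x\rangle-\tfrac12\|\hat\theta(x)\|^2+\sigma\alpha(\hat\theta(x)).$$

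(b) *For every complex $z$,*
$$(4)\qquad \int e^{z\alpha(\hat\theta(x))}\prod_i(1+z\lambda_i(x))\,\gamma_V(dx)=\sum_{k=0}^\infty\frac1{k!}\mathcal M_k(V)(1+z)^k .$$

(c) *As $\delta\to0+$, $\;2\delta^{-2}(\varphi_\delta-\varphi)\to\operatorname{tr}A+\alpha(\hat\theta)/\sigma$ in $\gamma_{\theta,\sigma}$-probability.*

(d) *Let $V_m\subset V$ be any polytopes converging to $V$ in the Hausdorff metric. Then for all Borel $S\subset E$ and all $k$,*
$$\mathbf P\{\xi\in S,\ K_m(\xi)=k\}\to\mathbf P\{\xi\in S,\ N=k\}.$$
*Here, given $\xi$, the variable $N$ is a sum of independent terms: Bernoulli variables with means $\lambda_i(\xi)$, and one Poisson variable with mean $\alpha(\hat\theta(\xi))/\sigma$.*

Define $K^*(\eta)$ in the same way as $K(\eta)$, but require in addition that $\alpha$ be affine on the neighborhood of $\eta$ in $\eta+H$.

**THEOREM 2.** (a) *Let $V$ be a convex GB-compact set, $\theta\in V$, $\sigma>0$, and let $J(x)=\dim\ker(I-A(x))$. Then $K^*(\hat\theta(\xi))\le J(\xi)$ a.s., and for $a>0$*
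$$\mathbf E\exp\Big(aJ(\xi)+\frac{e^a-1}{\sigma}\alpha(\hat\theta(\xi))\Big)\le\exp\Big(\frac{e^a}{\sigma}\mathcal M_1(V)\Big).$$
*If $\alpha(\eta)=0$, then $K^*(\eta)=K(\eta)$.*

(b) *There is a centrally symmetric convex GB-compact set for which $K(\hat\theta(\xi))=\infty$ a.s., whatever $\theta\in E_0$ and $\sigma>0$ may be.*

Theorem 1 will be deduced from a more general statement. Call a sequence of finite-dimensional convex compact sets $V_m$ *admissible* if it converges in the Hausdorff metric to a compact set $V$ and $C=\sup_m\mathcal M_1(V_m)<\infty$. For $\eta\in V$ put

$$(5)\qquad \beta_-(\eta)=\lim_{r\to0+}\liminf_m\mathcal M_1(V_m\cap B(\eta,r)),$$

and define $\beta_+$ likewise with $\limsup$. If $\beta_-=\beta_+=\beta$, we say that the sequence has *defect* $\beta$. In that case let

$$(6)\qquad \Psi_n(\eta,x)=\langle P_n\eta,x\rangle-\tfrac12\|\eta\|^2+\sigma\beta(\eta).$$

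By Lemma 2 below, $\beta$ is concave and upper semicontinuous. Hence $\Psi_n(\cdot,x)$ attains its maximum $\psi_n(x)$ over $V$ at a unique point $\tau_n(x)$.

**THEOREM 3.** *Let an admissible sequence $V_m$ have defect $\beta$, and let $\theta\in E_0$, $\sigma>0$. Then, with respect to $\gamma_{\theta,\sigma}$:*

(a) *The limits $\psi=\lim\psi_n$ and $\tilde\theta=\lim\tau_n$ exist a.e., and $\varphi_m\to\psi$, $\hat\theta_m\to\tilde\theta$ in probability. Almost everywhere,*
$$\psi(x)=\langle\tilde\theta(x),x\rangle-\tfrac12\|\tilde\theta(x)\|^2+\sigma\beta(\tilde\theta(x)).$$

(b) *The map $\tilde\theta$ has a version that is Lipschitz along $E_0$. Its matrix of partial derivatives is a.e. a nuclear self-adjoint operator $A$ with $0\le A\le I$. For every complex $z$ and bounded Borel $G$,*
$$(7)\qquad \mathbf E\,G(\xi)\det(I+zA_m(\xi))\to\mathbf E\,G(\xi)\det(I+zA(\xi))\,e^{z\beta(\tilde\theta(\xi))/\sigma}.$$

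(c) *If the $V_m$ are polytopes, the conclusion of Theorem 1(d) holds with this $A$ and with Poisson mean $\beta(\tilde\theta(\xi))/\sigma$.*

Thus a limit of constrained estimates is a penalized estimate, and the same function governs the penalty and the lost dimension. To say which functions occur, associate with a bounded $\beta$ on $V$ the function

$$(8)\qquad \beta^\sharp(\eta)=\lim_{r\to0+}\ \sup_{F\subset V\cap B(\eta,r)\ \text{finite}}\ \int\max_{\zeta\in F}\big(\langle\zeta,x\rangle+\beta(\zeta)\big)\,\gamma(dx).$$

**THEOREM 4.** *Every admissible sequence contains a subsequence that has a defect. A function $\beta$ on a convex GB-compact set $V$ is the defect of an admissible sequence with limit $V$ if and only if it is bounded, nonnegative, concave, and $\beta^\sharp=\beta$. The sequence can be taken to consist of polytopes. The least defect is $\alpha$. If $V\in GC$, the defects are exactly the nonnegative concave upper semicontinuous functions.*

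*Remark 1.* The proof of [2, Theorem 3] given in [3] replaces $\varphi(x)$, at its second step, by $\langle\hat\theta(x),x\rangle-\frac12\|\hat\theta(x)\|^2$. By (3) this is legitimate precisely when $\alpha(\hat\theta(x))=0$, in particular for $V\in GC$. That proof mentions no such assumption, and Theorem 2(b) shows that its conclusion fails without one. Lemma 6 of [3] is not affected; Theorem 1(c) finds the limit of the quantity estimated there.

*Remark 2.* The link between oscillation and intrinsic volumes is due to Vitale [5], who showed that, up to normalization, $\mathcal M_{k+1}/\mathcal M_k$ tends to $\max\alpha$. Dospolova, Germanskov and Zaporozhets [6] identify $\max\alpha$ with the exponential type of the right-hand side of (4). These results concern one number and the asymptotics as $k\to\infty$, whereas (4) gives each thickness exactly.

If all the $V_m$ lie in one $\mathbb R^n$, then $\beta=0$ and (7) is a form of the weak continuity of support measures [7, Chap. 4]. Long [8] studies the completion of the class of convex GB-sets in a metric built from the second intrinsic volume. Second derivatives of convex functions on Gaussian spaces are studied in [9], and the second-order shape of a continuous Gaussian process at its maximum in [10]. Our change of variables is a simple case of the theory of monotone shifts [11]. We have not found the term $\alpha(\hat\theta)$, or the Poisson component it produces, in earlier work.

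We use standard facts about Gaussian measures [12] without further comment. The functional $\mathcal M_1$ is monotone, is linear with respect to Minkowski addition, and does not increase under $P_n$ or $Q_n$. Suppose that $S\subset B(0,r)$ is a countable or finite-dimensional GB-set, $c$ is bounded, and $f(x)=\sup_S(\langle\eta,x\rangle+c(\eta))$. Then, under $\gamma$,

$$(9)\qquad \operatorname{Var}f\le r^2,\qquad \int e^{tf}d\gamma\le\exp\Big(t\int f\,d\gamma+\tfrac12t^2r^2\Big).$$

The countably many series $\langle\eta,x\rangle$ that we need, for $\eta$ in $V'$ or in bases of the spans of the $V_m$, converge on a Borel linear subspace of full measure containing $E_0$. We work on this subspace.

We start in $\mathbb R^n$, with the standard Gaussian measure $\gamma^n$.

**LEMMA 1.** *Let $v$ be the gradient of a convex function on $\mathbb R^n$. Suppose that $v$ is 1-Lipschitz and takes values in a set $U\subset B(0,R)$ with $\mathcal M_1(U)\le C$. For $z\ge0$ put*
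$$\rho_z=\det(I+zDv)\exp\big(-z\langle v,x\rangle-\tfrac12z^2\|v\|^2\big).$$
*Then, for every bounded Borel $G$,*
$$(10)\qquad \int G(x+zv(x))\,\rho_z(x)\,\gamma^n(dx)=\int G\,d\gamma^n .$$
*For $1\le p<\infty$, the $L^p(\gamma^n)$-norms of $\det(I+zDv)$, $\exp(\pm z\langle v,x\rangle)$ and $\rho_z$ are bounded in terms of $p,z,C,R$ alone.*

*Proof.* The map $x\mapsto x+zv(x)$ is the Lipschitz gradient of a strongly convex function, and so it is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Formula (10) is the change of variables under this map. Since $\pm\langle v(x),x\rangle\le\sup_U\langle\eta,\pm x\rangle$, the exponentials are controlled by (9).

Define $w$ by $1+w=(1+z)^{2p}$. By convexity, $(1+z\lambda)^{2p}\le1+w\lambda$ for $\lambda\in[0,1]$. The Cauchy–Schwarz inequality and the equality $\int\rho_w\,d\gamma^n=1$ now give
$$\Big(\int\det(I+zDv)^p\,d\gamma^n\Big)^2\le\Big(\int\det(I+wDv)^{1/2}d\gamma^n\Big)^2\le\int e^{w\langle v,x\rangle+w^2R^2/2}\,d\gamma^n .$$
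The bound for $\rho_z$ follows from Hölder's inequality.

In the next three lemmas $V_m$ is an admissible sequence with limit $V$. The set $W=V\cup\bigcup_mV_m$ is compact. Therefore $R=\sup_W\|\eta\|$ is finite and $\varepsilon_n=\sup_W\|Q_n\eta\|\to0$.

**LEMMA 2.** *The set $V$ is convex and $\mathcal M_1(V)\le C$. The function $\beta_-$ is concave, $0\le\beta_-\le C$, and $\beta_-^\sharp=\beta_-$. In particular, $\beta_-$ is upper semicontinuous and $\beta_-\ge\alpha$. If $V_m\subset V$ for all $m$, the sequence has defect $\alpha$.*

*Proof.* The first assertion follows by approximating finite subsets of $V$ by finite subsets of $V_m$. Concavity follows from the inclusion
$$t\,(V_m\cap B(\eta,r))+(1-t)(V_m\cap B(\zeta,r))\subset V_m\cap B(t\eta+(1-t)\zeta,r).$$

Let $F\subset V\cap B(\eta,r)$ be finite, and let $0<\epsilon<r$. For $\zeta\in F$ and large $m$ the set $S_\zeta=V_m\cap B(\zeta,\epsilon)$ is nonempty. The variable $\sup_{\zeta'\in S_\zeta}\langle\zeta'-\zeta,x\rangle$ has mean $\mathcal M_1(S_\zeta)$ and, by (9), variance at most $\epsilon^2$. Hence
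$$\mathcal M_1(V_m\cap B(\eta,2r))\ge\int\max_{\zeta\in F}\big(\langle\zeta,x\rangle+\mathcal M_1(S_\zeta)\big)\,\gamma(dx)-\epsilon\operatorname{card}F .$$
Let $m\to\infty$, then $\epsilon\to0$; take the supremum over $F$, and let $r\to0$. We obtain $\beta_-\ge\beta_-^\sharp$.

One-point sets $F$ in (8) show that $\beta_-^\sharp(\eta)$ is at least $\beta_-(\eta)$ and at least $\limsup_{\zeta\to\eta}\beta_-(\zeta)$. Since $\beta_-\ge0$, we also have $\beta_-^\sharp\ge\alpha$. Finally, if $V_m\subset V$, then obviously $\beta_+\le\alpha$.

**LEMMA 3.** *Every subsequence of $V_m$ contains a further subsequence with the following properties. There is a Borel set $\Omega=\Omega+E_0$ with $\gamma(\Omega)=1$ on which $\varphi_m(x)\to f(x)$ and $\hat\theta_m(x)\to u(x)\in V$. Also $\varphi_m\to f$ in $L^2(\gamma)$. For $x\in\Omega$ and $h\in E_0$,*
$$(11)\qquad \begin{gathered}0\le f(x+h)-f(x)-\langle u(x),h\rangle\le\tfrac12\|h\|^2,\\ \|u(x+h)-u(x)\|^2\le\langle u(x+h)-u(x),h\rangle .\end{gathered}$$

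*Proof.* For $y\in\mathbb R^n$ put $\varphi_{m,n}(y)=\int\varphi_m(y+Q_nx)\,\gamma(dx)$. This is the conditional expectation of $\varphi_m$ given the first $n$ coordinates. Applying (9) conditionally, we see that it lies within $\varepsilon_n$ of $\varphi_m$ in $L^2(\gamma)$. For fixed $n$ the functions $\varphi_{m,n}$ are $R$-Lipschitz and $|\varphi_{m,n}(0)|\le C+R^2/2$, so they form a precompact family in $L^2$. Consequently the $\varphi_m$ also form a precompact family. Choose a subsequence converging in $L^2$ and a.e.

Let $\Omega$ consist of those $x$ for which $\varphi_m(x+h)$ converges for all $h\in E_0$. The $\varphi_m$ are $R$-Lipschitz along $E_0$, so it suffices to test a countable dense set of $h$. Thus $\Omega$ is Borel, and $\gamma(\Omega)=1$ by the Cameron–Martin theorem.

Inequalities (11) hold for $\varphi_m$ and $\hat\theta_m$, since $\hat\theta_m$ is a nearest-point map. The points $\hat\theta_m(x)$ lie in $W$, and their limit points lie in $V$. Each limit point satisfies the first line of (11), which determines it uniquely. Hence $\hat\theta_m(x)$ converges, and (11) passes to the limit.

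The next lemma locates the missing part of the likelihood.

**LEMMA 4.** *Suppose that the sequence has defect $\beta$ and that $\sigma=1$. Let $f$ and $u$ be as in Lemma 3. Then for $\gamma$-almost all $x$*
$$\lim_n\Psi_n(u(x),x)=\lim_n\psi_n(x)=f(x).$$

*Proof. First step.* We show that $\limsup_n\psi_n\le f$. Fix $n$, $y\in\mathbb R^n$, $\eta\in V$ and $r>0$, and put $S=V_m\cap B(\eta,r)$. We have $\mathcal M_1(P_nS)\le r\sqrt n$, and so $\mathcal M_1(Q_nS)\ge\mathcal M_1(S)-r\sqrt n$. Restricting to $S$ the supremum that defines $\varphi_m$, we get for large $m$
$$\varphi_{m,n}(y)\ge\langle P_n\eta,y\rangle-r\|y\|-\tfrac12(\|\eta\|+r)^2+\mathcal M_1(S)-r\sqrt n .$$
Let $m\to\infty$ and then $r\to0$. Since $\eta$ is arbitrary, $\liminf_m\varphi_{m,n}(y)\ge\psi_n(y)$ for all $y$. But $\varphi_{m,n}$ converges in $L^2$ to $\mathbf E(f\mid x_1,\dots,x_n)$. Therefore $\psi_n\le\mathbf E(f\mid x_1,\dots,x_n)$ a.e., and the martingale convergence theorem applies.

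*Second step.* Since $\Psi_n(u(x),x)\le\psi_n(x)$, it remains to show that $\liminf_n\Psi_n(u(x),x)\ge f(x)$. Put
$$s(x)=f(x)+\tfrac12\|u(x)\|^2=\lim_m\langle\hat\theta_m(x),x\rangle .$$
Then $s(x)-\langle P_nu(x),x\rangle=\lim_m\langle Q_n\hat\theta_m(x),x\rangle$. We must prove that the upper limit of this quantity, as $n\to\infty$, is at most $\beta(u(x))$.

Let $B$ be a ball with center in $V$. Put
$$\mu_m=\mathcal M_1(V_m\cap B),\qquad b=\limsup_m\mu_m,\qquad Y_{m,n}(x)=\sup_{\zeta\in V_m\cap B}\langle Q_n\zeta,x\rangle .$$
For $n\ge l$, Jensen's inequality gives $Y_{m,n}\le\mathbf E(Y_{m,l}\mid x_{n+1},x_{n+2},\dots)$. Moreover, $\mathbf EY_{m,l}\le\mu_m$ and $\operatorname{Var}Y_{m,l}\le\varepsilon_l^2$. By Doob's inequality, for $\delta>0$,
$$\gamma\Big\{\sup_{n\ge l}Y_{m,n}>\mu_m+\delta\Big\}\le\delta^{-1}\mathbf E(Y_{m,l}-\mu_m)_+\le\varepsilon_l/\delta .$$

Suppose that $x\in\Omega$, that $u(x)$ is interior to $B$, and that $s(x)-\langle P_nu(x),x\rangle>b+\delta$ for some $n\ge l$. Then $\hat\theta_m(x)\in B$ and $Y_{m,n}(x)>\mu_m+\delta$ for all large $m$. By Fatou's lemma the set of such $x$ has measure at most $\varepsilon_l/\delta$. Letting $l\to\infty$ and then $\delta\to0$, we find that
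$$\limsup_n\big(s(x)-\langle P_nu(x),x\rangle\big)\le b\quad\text{a.e. on }\{u\in\operatorname{int}B\}.$$
Apply this to all balls with rational radii and centers in a countable dense subset of $V$. For each $r>0$, one of them contains $u(x)$ in its interior and lies in $B(u(x),r)$. Hence the upper limit is at most $\beta_+(u(x))=\beta(u(x))$.

*Proof of Theorem 3.* Dividing $x$ and all the sets by $\sigma$ replaces $\beta$ by $\beta(\sigma\,\cdot)/\sigma$, so we may take $\sigma=1$. The measure $\gamma_{\theta,1}$ has a density in $L^2(\gamma)$. It is therefore enough to work with $\gamma$, provided that we prove (7) for all $G\in L^2(\gamma)$.

*First step.* The function $\Psi_n(\cdot,x)$ is strongly concave, whence

$$(12)\qquad \Psi_n(\eta,x)\le\psi_n(x)-\tfrac12\|\eta-\tau_n(x)\|^2,\qquad\eta\in V .$$

Take $\eta=u(x)$. Lemma 4 shows that $\psi_n\to f$ and $\tau_n\to u$ a.e. Thus $f=\psi$ and $u=\tilde\theta$ a.e., whichever subsequence was chosen in Lemma 3. It follows that the whole sequences $\varphi_m$ and $\hat\theta_m$ converge in probability. The formula in (a) is the relation $\Psi_n(u(x),x)\to f(x)$.

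From now on $\psi$ and $\tilde\theta$ denote $f$ and $u$ on $\Omega$, and $\tilde\theta$ is put equal to a fixed point of $V$ outside $\Omega$. Note that, by (a),
$$\langle\hat\theta_m(x),x\rangle\to s(x)=\langle\tilde\theta(x),x\rangle+\beta(\tilde\theta(x))\quad\text{in probability.}$$

*Second step.* By (11), on each slice $x+P_nE_0$ the map $P_n\tilde\theta$ is the 1-Lipschitz gradient of a convex function. By the theorems of Rademacher and Fubini, at almost every $x$ it has, for each $n$, a symmetric differential $A^{(n)}(x)$ along the slice, with $0\le A^{(n)}\le I$. These matrices are the corners of a single operator $A(x)$, $0\le A\le I$. Gaussian integration by parts gives
$$\int\operatorname{tr}A^{(n)}d\gamma=\int\langle P_n\tilde\theta(x),x\rangle\,\gamma(dx)\le\mathcal M_1(P_nV)\le C .$$
Hence $A$ is nuclear a.e., and $\det(I+zA^{(n)})\to\det(I+zA)$.

For later use we note that, for almost all $x$ and all $h\in E_0$,

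$$(13)\qquad \lim_{t\to0}t^{-2}\big(\psi(x+th)-\psi(x)-t\langle\tilde\theta(x),h\rangle\big)=\tfrac12\langle A(x)h,h\rangle .$$

This is clear for finitely supported $h$. It extends to all $h$ because, by (11), the expression under the limit has gradient in $h$ of norm at most $\|h\|$.

*Third step.* Fix $z\ge0$. Put $T(x)=x+z\tilde\theta(x)$ and
$$\rho=\det(I+zA)\exp\big(-z\langle\tilde\theta,x\rangle-\tfrac12z^2\|\tilde\theta\|^2\big).$$
Let $G$ be bounded and continuous on $\mathbb R^\infty$. Apply Lemma 1 to $P_n\tilde\theta$ on each slice, with $U=P_nV$, and integrate over the slices. The resulting densities are bounded in every $L^p$ and converge a.e. to $\rho$. Letting $n\to\infty$, we obtain

$$(14)\qquad \int G(Tx)\,\rho(x)\,\gamma(dx)=\int G\,d\gamma .$$

By Fatou's lemma, $\det(I+zA)$ belongs to every $L^p$.

Next apply Lemma 1 to $\hat\theta_m$ on the span of $V_m$, and denote the corresponding density by $\rho^{(m)}$. Then
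$$\int G(x+z\hat\theta_m(x))\,\rho^{(m)}(x)\,\gamma(dx)=\int G\,d\gamma .$$
The $\rho^{(m)}$ are bounded in $L^2$, and $G(x+z\hat\theta_m(x))\to G(Tx)$ in $L^2$. So every weak limit point $\rho^*$ of $\rho^{(m)}$ also satisfies (14). In other words, $\rho^*\gamma$ and $\rho\gamma$ have the same image under $T$.

The Borel map $T$ is injective. Indeed, if $Tx=Tx'$, then $h=x'-x$ lies in $E_0$ and $h+z(\tilde\theta(x+h)-\tilde\theta(x))=0$; by (11) this forces $h=0$. An injective Borel map of a Polish space takes Borel sets to Borel sets, and hence $\rho^*=\rho$. Thus $\rho^{(m)}\to\rho$ weakly in $L^2$.

Now write
$$\det(I+zA_m)=\rho^{(m)}\exp\big(z\langle\hat\theta_m,x\rangle+\tfrac12z^2\|\hat\theta_m\|^2\big).$$
The last factor is bounded in every $L^p$ and converges in probability. It therefore converges in $L^2$, to $\exp(zs+\frac12z^2\|\tilde\theta\|^2)$. Consequently, for bounded $G$, the left-hand side of (7) tends to the integral of $G$ against
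$$\det(I+zA)\exp\big(z(s-\langle\tilde\theta,x\rangle)\big)=\det(I+zA)\,e^{z\beta(\tilde\theta)} .$$
The determinants are bounded in $L^2$, so this extends to $G\in L^2$.

*Fourth step.* We have $|\det(I+zA_m)|\le\det(I+|z|A_m)$, similarly for $A$, and $\beta\le C$. Hence both sides of (7) are entire functions of $z$, locally bounded uniformly in $m$. By Vitali's theorem, (7) holds for all complex $z$, together with all its derivatives in $z$. This proves (b).

For polytopes, $\det(I+zA_m)=(1+z)^{K_m}$. The limit $e^{z\beta(\tilde\theta)}\prod_i(1+z\lambda_i)$ is $\mathbf E((1+z)^N\mid\xi)$. Comparing Taylor coefficients at $z=-1$, we obtain (c).

*Proof of Theorem 1. First step.* Let $V_m\subset V$ be polytopes converging to $V$. By Lemma 2 this sequence has defect $\alpha$. Clearly $\varphi_m\le\varphi$ a.e. Conversely, every $\eta\in V'$ is a limit of points of $V_m$, so $\psi(x)\ge\langle\eta,x\rangle-\frac12\|\eta\|^2$ a.e. Hence $\psi=\varphi$ a.e.

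Both functions are Lipschitz along $E_0$, so for almost every $x$ they agree on all of $x+E_0$. A maximizing sequence shows that $\hat\theta(x)$ is a subgradient of $\varphi$ along $E_0$. By (11), $\hat\theta=\tilde\theta$ on $x+E_0$ for almost every $x$. The assertion about $A$, together with (a) and (d), now follows from Theorem 3.

For (b), take $\sigma=1$ and let the $V_m$ increase. Then $\mathcal M_k(V_m)\uparrow\mathcal M_k(V)\le C^k$, because the thickness of a polytope depends continuously on its vertices. By (9), $e^{\varphi_m}\to e^\varphi$ in $L^2(\gamma)$. The determinants converge weakly in $L^2(\gamma)$, so (1) passes to the limit and gives (4).

*Second step.* For (c) it suffices to prove convergence in $L^2(\gamma)$ when $\sigma=1$. Let $L$ be the Ornstein–Uhlenbeck operator. Differentiating (7) at $z=0$, we see that
$$L\varphi_m=\operatorname{tr}A_m-\langle\hat\theta_m,x\rangle\to\operatorname{tr}A+\alpha(\hat\theta)-s\quad\text{weakly in }L^2 .$$
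Since $L$ is closed, $\varphi$ lies in its domain and $L\varphi$ equals this limit. Define $t$ by $e^{2t}=1+\delta^2$, so that $t\sim\delta^2/2$. By Mehler's formula,
$$\frac{\varphi_\delta-\varphi}{t}=e^{tL}\,\frac{\varphi(e^t\,\cdot)-\varphi}{t}+\frac{e^{tL}\varphi-\varphi}{t}.$$
The second term tends to $L\varphi$.

The process $\langle\eta,x\rangle$ is a.s. bounded on $V'$. So, as $t\to0$, near-maximizers for $e^tx$ form a maximizing sequence for $x$. Along any maximizing sequence, $\langle\eta,x\rangle\to\varphi(x)+\frac12\|\hat\theta(x)\|^2=s(x)$. It follows that $(\varphi(e^tx)-\varphi(x))/t\to s(x)$ a.e. For $t\le1$ this quotient is dominated by $2\sup_{V'}|\langle\eta,x\rangle|\in L^2$. Hence the first term tends to $s$ in $L^2$, and the sum tends to $\operatorname{tr}A+\alpha(\hat\theta)$.

*Remark 3.* Let $n\to\infty$ in (12) for a fixed $\eta\in V$. We obtain, almost everywhere,
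$$\langle\hat\theta(x)-\eta,\,x-\hat\theta(x)\rangle\ge\sigma\big(\alpha(\eta)-\alpha(\hat\theta(x))\big).$$
This extends to all convex GB-compact sets the separation inequality [3, formula (4)], which is asserted in [3, Remark 1] for $V\in GC$.

*Proof of Theorem 2. First step.* For (a), replace $V$ by $(V-\theta)/\sigma$. Then $0\in V$ and the observation has law $\gamma$. We use (6) with $\beta=\alpha$.

Fix $x$ outside a null set, so that (13) holds, $\tau_n(x)\to\eta=\hat\theta(x)$, $\Psi_n(\eta,x)\to\varphi(x)$, and $\psi_n(x+h)\to\varphi(x+h)$ for all $h\in E_0$. The last condition can be met because the $\psi_n$ are uniformly Lipschitz along $E_0$.

Suppose that $\eta\pm h\in V$ and that $\alpha$ is affine on the segment joining these points. Then
$$\Psi_n(\eta+h,x)+\Psi_n(\eta-h,x)=2\Psi_n(\eta,x)-\|h\|^2\to2\varphi(x)-\|h\|^2 .$$
By (12), each term on the left has upper limit at most $\varphi(x)-\frac12\|h\|^2$. So each converges to this value, and
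$$\varphi(x+h)\ge\lim_n\Psi_n(\eta+h,x+h)=\varphi(x)+\langle\eta,h\rangle+\tfrac12\|h\|^2 .$$
Replacing $h$ by $th$ and using (13), we get $\langle Ah,h\rangle\ge\|h\|^2$, that is, $Ah=h$. Thus $K^*(\eta)\le J(x)$.

For $z=e^a-1$ we have $e^{aJ}\le\det(I+zA)$. Since $0\in V$, we have $\varphi\ge0$ and $\gamma\le\gamma_V$. The exponential bound now follows from (4) and $\mathcal M_k\le\mathcal M_1^k$.

Finally, $\alpha$ is concave and nonnegative. If $\alpha(\eta)=0$, it vanishes on every segment of $V$ with midpoint $\eta$, and so $K^*(\eta)=K(\eta)$.

*Second step.* For (b) we use the classical example of a Gaussian supremum whose law has an atom; see [13]. Put
$$b_i^2=2\log(i+2)+4\log\log(i+2),\qquad U=\Big\{\eta:\ \sum_ib_i|\eta_i|\le1\Big\}.$$
The set $U$ is convex, compact and symmetric. Under $\gamma_{0,\sigma}$ we have $\limsup|x_i|/b_i=\sigma$ a.s., so $U$ is a GB-set. Since $\sum_i\exp(-b_i^2/2)<\infty$, the event
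$$Z=\{|x_i|<\sigma b_i\text{ for all }i\}$$
has positive probability.

Consider the MLE for $cU$, where $c>0$. On $Z$ we have $\langle\eta,x\rangle\le c\sigma$ for all $\eta\in cU$. This value is a.s. approached along a subsequence of the points $\pm ce_i/b_i$, which tend to $0$. Therefore $\varphi=c\sigma$ and $\hat\theta=0$ a.s. on $Z$. The face dimension of $cU$ at $0$ is infinite.

Split the coordinates into infinitely many infinite blocks, and let $V$ be the product of the sets $2^{-j}U$, $j\ge1$, one in each block. This is a symmetric convex compact set with $\mathcal M_1(V)=\mathcal M_1(U)$. The likelihood factorizes, so the MLE is found block by block. Under $\gamma_{0,\sigma}$ the events $Z$ for different blocks are independent and have the same positive probability. Almost surely one of them occurs, and then $K(\hat\theta)=\infty$. The same holds under the equivalent measure $\gamma_{\theta,\sigma}$.

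*Remark 4.* For the set $U$ itself, (3) gives $\alpha(0)=1$. Also $A=0$ a.e. on $Z$, because $\hat\theta$ is constant there. Conditionally on $Z$, then, three different things happen. The MLE is the center of an infinite-dimensional set. Its differential vanishes. And the face dimension for any sequence of polytopes approximating $U$ from within converges in law to a Poisson variable with mean $1/\sigma$.

*Proof of Theorem 4.* Choose a subsequence along which $\mathcal M_1(V_m\cap B)$ converges for every ball $B$ with rational radius and center in a countable dense subset of $V$. Such a ball can be placed between $B(\eta,r)$ and $B(\eta,3r)$, so $\beta_-=\beta_+$ for this subsequence. Lemma 2 shows that the stated conditions are necessary and that $\alpha$ is the least defect.

Conversely, let $\beta$ satisfy the conditions. Choose $\zeta_j\in V$ so that the pairs $(\zeta_j,\beta(\zeta_j))$ are dense in the graph of $\beta$. The cube $D_m=[0,\sqrt{2\pi}/m]^m\subset E_0$ has diameter tending to $0$. Its support function
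$$d_m(x)=\frac{\sqrt{2\pi}}m\sum_{i\le m}(x_i)_+$$
has mean $1$ and tends to $1$ in $L^1(\gamma)$. Put
$$V_m=\operatorname{conv}\bigcup_{j\le m}\big(\zeta_j+\beta(\zeta_j)D_m\big).$$
By concavity of $\beta$, each point of $V_m$ has the form $\zeta+ty$ with $\zeta\in V$, $0\le t\le\beta(\zeta)$ and $y\in D_m$. Hence these polytopes converge to $V$, and $\mathcal M_1(V_m)\le\mathcal M_1(V)+\sup\beta$.

If such a point lies in $B(\eta,r)$ and $m$ is large, then $\zeta\in B(\eta,2r)$. Moreover,
$$\langle\zeta+ty,x\rangle\le\langle\zeta,x\rangle+\beta(\zeta)+|d_m(x)-1|\sup\beta .$$
This gives $\beta_+\le\beta^\sharp=\beta$. On the other hand, if $\|\zeta_j-\eta\|<r$, then for large $m$ the set $V_m\cap B(\eta,r)$ contains $\zeta_j+\beta(\zeta_j)D_m$, for which $\mathcal M_1$ equals $\beta(\zeta_j)$. By the choice of the $\zeta_j$, we get $\beta_-\ge\beta$.

Finally, if $\bar\beta$ denotes the upper semicontinuous envelope of $\beta$, then $\bar\beta\le\beta^\sharp\le\bar\beta+\alpha$. For $V\in GC$, therefore, the condition $\beta^\sharp=\beta$ means that $\beta$ is upper semicontinuous. Boundedness then follows from the compactness of $V$.

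*Remark 5.* Take $V=\{te_1:|t|\le1\}$ and $\beta(te_1)=c(1-|t|)$ with $c>0$. Then $\tilde\theta$ is obtained by soft thresholding of $x_1$ at the level $\sigma c$, followed by clipping to $[-1,1]$. By Theorems 3 and 4, this estimate is a limit of ordinary MLEs over polytopes that converge to the segment $V$ and have bounded mean width.

## REFERENCES

[1] B. S. TSIREL'SON, *A geometric approach to maximum likelihood estimation for infinite-dimensional location. I*, Theory Probab. Appl., 27 (1982), pp. 411–418.

[2] ———, *A geometric approach to maximum likelihood estimation for infinite-dimensional location. II*, Theory Probab. Appl., 30 (1985), pp. 820–828.

[3] ———, *A geometric approach to maximum likelihood estimation for infinite-dimensional location. III*, Theory Probab. Appl., 31 (1987), pp. 470–483.

[4] K. ITÔ AND M. NISIO, *On the oscillation functions of Gaussian processes*, Math. Scand., 22 (1968), pp. 209–223.

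[5] R. A. VITALE, *Intrinsic volumes and Gaussian processes*, Adv. Appl. Probab., 33 (2001), pp. 354–364.

[6] M. DOSPOLOVA, M. GERMANSKOV AND D. ZAPOROZHETS, *On Steiner entire function*, arXiv:2507.11626, 2025.

[7] R. SCHNEIDER, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.

[8] Y. LONG, *Hyperbolic embedding of infinite-dimensional convex bodies*, arXiv:2305.13428, 2023.

[9] V. I. BOGACHEV AND B. GOLDYS, *Second derivatives of convex functions in the sense of A. D. Aleksandrov on infinite-dimensional spaces with measure*, Math. Notes, 79 (2006), pp. 454–467.

[10] H. OTA, *Sharp bounds for near-maximizers of Gaussian processes*, arXiv:2611.16233, 2026.

[11] A. S. ÜSTÜNEL AND M. ZAKAI, *Transformation of Measure on Wiener Space*, Springer, Berlin, 2000.

[12] V. I. BOGACHEV, *Gaussian Measures*, Amer. Math. Soc., Providence, RI, 1998.

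[13] J. HOFFMANN-JØRGENSEN, L. A. SHEPP AND R. M. DUDLEY, *On the lower tail of Gaussian seminorms*, Ann. Probab., 7 (1979), pp. 319–342.
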